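# The Price of a Rank Budget: Sharp Compressibility Limits for Muon and NuMuon on Kronecker-Quadratic Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression reduces the cost of deploying large language models, and its success depends on the optimizer used in training. NuMuon (Dolatabadi et al., 2026) restricts Muon's updates to rank $k$ and, in experiments, produces more compressible weights. Its theory shows that the weights approach a nuclear-norm ball. We determine how far this guarantee can be strengthened for a quadratic layer with Kronecker-factored curvature, trained with exact gradients, weight decay and vanishing stepsizes. The target has rank at most $r$ and spectral norm at most $R$ times the constraint radius, with $r$ and $R>1$ fixed. In the worst case over all dimensions and curvature factors, the rank needed to reproduce the trained weights to relative error $\varepsilon$ in the curvature norm is

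$$m_0+2\big(\sqrt{m_0}-\sqrt k\big)_+^2,\qquad m_0=\frac{r}{\pi^2}\log^2\frac1\varepsilon,$$

up to lower-order terms as $\varepsilon\to0$. In this model, Muon ($k=\infty$) is therefore compressible however ill-conditioned the layer is, and a fixed rank budget asymptotically triples the worst-case rank. We also construct layers on which SVD truncation leaves Muon's weights intact but destroys NuMuon's.

## 1 Introduction

Many methods for compressing large language models (LLMs) replace each weight matrix by a product of two thin factors (Hsu et al., 2022; Wang et al., 2025). The rank they need is largely decided during training. It is natural to ask what an optimizer can guarantee about that rank.

Dolatabadi et al. (2026) study this question for Muon (Jordan et al., 2024). They observe that Muon's weights are compressible although its updates have full rank. They then introduce NuMuon, which adds a nuclear-norm budget to the update and so keeps only $k$ singular directions. NuMuon compresses better in their experiments. Their Feasibility Attraction lemma offers intuition: the iterates approach the intersection of a spectral-norm ball and a nuclear-norm ball. That set contains full-rank matrices with flat spectra, so the lemma leaves open whether the trained weights are compressible and whether a smaller $k$ helps.

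We answer both questions in the worst case for Kronecker-quadratic layers with a low-rank target of bounded norm. The trained weights can have arbitrarily large rank, but their compression error decays root-exponentially at a rate independent of dimension and conditioning. We find the exact exponent for every $k$. It is best for Muon and worst for small budgets.

Our contributions, for this model with exact gradients, are:

- **An upper bound** on the rank needed to compress the limits of Muon and NuMuon, with no dependence on dimension or condition numbers (Theorem 3.3).
- **A matching lower bound**, uniform in $k$. For fixed $k$, NuMuon's worst-case rank is asymptotically three times Muon's. For $k<r$, the lower bound holds even on layers where Muon converges to a matrix of rank exactly $r$.
- **Two examples.** Plain and activation-whitened SVD truncation can fail on NuMuon's weights at every rank below the dimension (Proposition 5.1). Without Kronecker structure, NuMuon's compression error need not decay at all when $k<r$ (Proposition 5.2).

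These worst-case results do not contradict the gains measured on LLMs. They show that a proof of those gains must use more than the rank budget.

## 2 Background

**Muon and NuMuon.** Let $W\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ and $q=\min(d_{\rm out},d_{\rm in})$. For $\rho>0$ and $k\in\{1,2,\dots,\infty\}$, define

$$\mathcal W_k=\{X:\ \|X\|_2\le\rho,\ \|X\|_*\le k\rho\}.$$

With momentum $\beta\in[0,1)$ and stepsizes $\gamma_t\in(0,1]$, NuMuon with weight decay is

$$
\begin{aligned}
M_t&=\beta M_{t-1}+(1-\beta)\nabla f(W_t),\\
W_{t+1}&=(1-\gamma_t)W_t+\gamma_tD_t,\qquad D_t\in\arg\min_{D\in\mathcal W_{k_t}}\langle M_t,D\rangle .
\end{aligned}\tag{1}
$$

One can take $D_t=-\rho\,U_{k_t}V_{k_t}^\top$, built from the leading singular vectors of $M_t$. Any budget of at least $q$ gives Muon, which we denote by $k=\infty$.

**Kronecker-Quadratic Layers.** Given a target $A$ and positive definite $B$ and $C$, let

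$$f(W)=\tfrac12\|W-A\|_H^2,\qquad \|X\|_H=\|B^{1/2}XC^{1/2}\|_F. \tag{2}$$

This is the excess square loss of a linear layer with input second moment $C$, followed by a fixed linear map with Gram matrix $B$. It is also the K-FAC model of a general layer (Martens and Grosse, 2015).

**Low-Rank Compression.** The best error at rank $m$ is

$$e_m(W)=\min_{\operatorname{rank}Z\le m}\|W-Z\|_H .$$

In the linear model above, this is the root mean square change in the network's output. It measures fidelity to the trained layer and does not allow for retraining. Write $[X]_m$ for a rank-$m$ SVD truncation. The minimum is attained by $B^{-1/2}[B^{1/2}WC^{1/2}]_mC^{-1/2}$. We call $[W]_m$ *plain truncation*, and $[WC^{1/2}]_mC^{-1/2}$ *whitened truncation*. The latter is the truncation step of SVD-LLM (Wang et al., 2025).

## 3 Our Results

We first show why the question is nontrivial. We then identify the limit of NuMuon, determine its worst-case compressibility, and discuss the consequences.

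### 3.1 Motivation

If $B$ and $C$ are identity matrices, minimizing $f$ over $\mathcal W_k$ only shrinks the singular values of $A$. With anisotropic curvature it can create new ones. Take $k=1$, $\rho=5$ and

$$
A=\begin{pmatrix}12&-6\\-22&11\end{pmatrix},\quad
B=\begin{pmatrix}5&2\\2&1\end{pmatrix},\quad
C=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad
W=\begin{pmatrix}3&-2\\-2&2\end{pmatrix}.
$$

Then $-\nabla f(W)=B(A-W)C=I$, and $W$ is positive definite with trace $5$. So $W$ minimizes $f$ over $\mathcal W_1$. It has rank two, while $A$ has rank one. Such rank inconsistency is known (Bach, 2008). Our question is how many new directions can matter at a given accuracy.

### 3.2 The Limit of NuMuon

> **Proposition 3.1.** Let $f$ be a strongly convex quadratic. Suppose that $\gamma_t\to0$, $\sum_t\gamma_t=\infty$, and $k_t=k$ for all large $t$. From any initialization, (1) converges to $W_k^\star=\arg\min_{W\in\mathcal W_k}f(W)$.

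*Proof sketch.* Combine the standard Frank–Wolfe recursion (Jaggi, 2013) with Feasibility Attraction. See Appendix A.1. ∎

This covers rank schedules that settle at a final budget.

### 3.3 Compressibility Analysis

Fix an integer $r\ge1$ and a real number $R>1$.

> **Definition 3.2 (Worst-Case Rank).** Let $m_k(\varepsilon)$ be the smallest $m$ such that $e_m(W_k^\star)\le\varepsilon\|A\|_H$ for every layer (2) with $\operatorname{rank}A\le r$ and $\|A\|_2\le R\rho$. The dimensions and the factors $B,C\succ0$ are unrestricted.

> **Theorem 3.3 (Sharp Compressibility).** Let $m_0=\frac r{\pi^2}\log^2\frac1\varepsilon$. As $\varepsilon\to0$, uniformly in $k\in\{1,2,\dots,\infty\}$,
> $$m_k(\varepsilon)=m_0+2\big(\sqrt{m_0}-\sqrt k\big)_+^2+O\!\Big(\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon\Big).$$
> The implied constant depends only on $r$ and $R$. If $k<r$, the lower bound is attained on layers with $\|A\|_2<\rho$, where Muon converges to $A$ itself.

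*Proof sketch.* Write $W=W_k^\star$ and $G=-\nabla f(W)$. Let $\mu_i$ be the eigenvalues of $G^\top W$, and let $\nu_i$ be the squared singular values of $B^{1/2}(A-W)C^{1/2}$. The $\nu_i$ control the compression error. Consider

$$\Delta(\zeta)=\prod_i\frac{\zeta+\nu_i}{\zeta-\mu_i}.\tag{3}$$

Both $\Delta$ and $1/\Delta$ are determinants of perturbations of the identity of rank at most $r$. Normalize $\|A\|_H=1$. For $|\zeta|\le1$ at a fixed angle from the real axis, we obtain

$$|\zeta|^{r/2}\ \lesssim\ |\Delta(\zeta)|\ \lesssim\ \max(1,\mu_*/|\zeta|)^r,$$

where $\mu_*$ is proportional to the Lagrange multiplier of the nuclear-norm budget. The zeros and poles of $\Delta$ lie on opposite half-axes, so these bounds limit their number at each scale. The lower estimate produces the term $m_0$. The upper estimate produces the second term, which disappears for Muon because $\mu_*=0$.

Conversely, every function (3) with distinct positive $\mu_i$ and distinct positive $\nu_i$ comes from a layer with a rank-one target. We place the zeros and poles so that both estimates are nearly tight, and take $r$ copies. The full proofs are in Appendices A.2 and A.3. ∎

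To leading order, the theorem gives the following ranks.

| Budget $k$ | fixed | $m_0/4$ | at least $m_0$, including Muon |
|---|---|---|---|
| Worst-case rank | $3m_0$ | $\frac32m_0$ | $m_0$ |

Equivalently, the worst relative error at rank $m$ is $e^{-(\pi+o(1))\sqrt{m/r}}$ for Muon. For NuMuon with fixed $k$, it is $e^{-(\pi+o(1))\sqrt{m/(3r)}}$.

### 3.4 Practical Considerations

**Approximately Low-Rank Targets.** The limit is the projection of the target onto a convex set in the norm $\|\cdot\|_H$, and projections are nonexpansive. Hence, for an arbitrary target $A'$ and any $A$ as in Definition 3.2, the limit $W'$ for $A'$ satisfies

$$e_m(W')\le\|A'-A\|_H+\varepsilon\|A\|_H\qquad\text{for all }m\ge m_k(\varepsilon).$$

**Stable Rank.** Dolatabadi et al. track compressibility through the stable rank $\|W\|_F^2/\|W\|_2^2$. This statistic orders our extremal layers the wrong way. Muon's extremal limit is $\rho I$, whose stable rank is maximal. NuMuon's extremal limit for $k\le r$ has stable rank $r+o(1)$, yet needs asymptotically three times the rank (Appendix A.3).

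## 4 Related Work

**Optimizers and Weight Spectra.** The view of Muon with weight decay as a method for spectral-norm-constrained problems appears in Pethick et al. (2025) and Chen et al. (2025). The top-$k$ update also appears in the Fanion family of Kravatskiy et al. (2025). Beneventano et al. (2026) study the spectral bias of Muon. Assalouh et al. (2026) and Andriianov et al. (2026) propose other ways to make training favor compressible weights. We know of no earlier sharp compression bound for Muon or NuMuon that is uniform over curvature factors.

**Rank of Nuclear-Norm Estimators.** Bach (2008) gives necessary and sufficient conditions for rank consistency, including a form for Kronecker designs. McRae (2024) proves that the matrix LASSO has rank at most $1.1r$ when the restricted isometry constant and the relative noise level sum to at most $1/16$. These are the closest results to ours. They concern exact rank under conditions on the design. Theorem 3.3 concerns approximate rank for every Kronecker design, with both constraints present.

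**Rational Approximation.** Beckermann and Townsend (2017) use rational functions to bound the singular values of solutions of Sylvester equations. Their bounds depend on the separation of the coefficient spectra, which we do not assume. Root-exponential rates go back to Newman (1964), and Muon's exponent $\pi$ is the one found in rational approximation of $|x|$ (Stahl, 1993). We borrow two classical devices: perturbation determinants (Gohberg and Krein, 1969) and nodes spaced like $e^{-c\sqrt i}$ (see Trefethen et al., 2021).

## 5 Examples

Theorem 3.3 uses both curvature factors when compressing, and it assumes Kronecker structure. We now examine each of these choices. The proofs are in Appendix A.4.

**Plain and Whitened Truncation.** With either method, removing a single singular direction can undo almost all of NuMuon's training.

> **Proposition 5.1.** For every integer $k\ge1$ and every $\delta>0$, there are square layers (2) of arbitrarily large dimension $q$, each with a radius $\rho$ shared by both optimizers, such that:
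> 1. Muon's limit has rank $k+2$ and zero loss.
> 2. NuMuon's limit has loss at most $\delta f(0)$.
> 3. For every $m<q$, the plain and whitened rank-$m$ truncations of NuMuon's limit have loss at least $(1-\delta)f(0)$.

**General Curvature.** For an arbitrary Hessian, no rank suffices uniformly.

> **Proposition 5.2.** Let $1\le k<r$ and $m\ge1$. There are an inner-product norm $\|\cdot\|_H$ on square matrices and a rank-$r$ target with $\|A\|_2=\rho$ such that, for $f(W)=\frac12\|W-A\|_H^2$,
> $$e_m(W_k^\star)\ge\tfrac13(1-k/r)\|A\|_H .$$

## 6 Conclusion and Future Work

On Kronecker-quadratic layers with bounded low-rank targets, Feasibility Attraction can be strengthened to a root-exponential compression guarantee, and we have found its optimal exponent. The guarantee already holds for Muon. In the worst case a rank budget weakens it, by a factor of up to three in rank.

Our extremal layers are ill-conditioned by design, and our analysis treats one layer with exact gradients as $\varepsilon\to0$. It remains open which properties of real curvature or gradient noise explain NuMuon's measured advantage.

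## Appendix A: Proofs

In Appendices A.2 and A.3, implied constants depend only on $r$ and $R$. We repeatedly use the first-order condition: $W\in\mathcal W_k$ equals $W_k^\star$ if and only if it maximizes $\langle-\nabla f(W),\cdot\rangle$ over $\mathcal W_k$.

### A.1 The Limit of NuMuon

*Proof of Proposition 3.1.* The iterates are bounded and $W_{t+1}-W_t\to0$. Therefore

$$M_t-\nabla f(W_t)=\beta\big(M_{t-1}-\nabla f(W_{t-1})\big)+o(1),$$

so this difference tends to zero. Put $h_t=f(W_t)-f(W_k^\star)$. For large $t$, the choice of $D_t$ and convexity give

$$\langle\nabla f(W_t),D_t-W_t\rangle\le\langle\nabla f(W_t),W_k^\star-W_t\rangle+o(1)\le-h_t+o(1).$$

By smoothness, $h_{t+1}\le(1-\gamma_t)h_t+o(\gamma_t)$. Hence $\limsup h_t\le0$.

Since $\mathcal W_k$ is convex, we also have Feasibility Attraction for large $t$:

$$\operatorname{dist}(W_{t+1},\mathcal W_k)\le(1-\gamma_t)\operatorname{dist}(W_t,\mathcal W_k).$$

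Every cluster point is thus feasible and optimal, and so equals $W_k^\star$. ∎

> **Lemma A.1 (Optimality).** Let $W=W_k^\star$ and $G=B(A-W)C$. There are simultaneous SVDs $W=U\operatorname{diag}(w)V^\top$ and $G=U\operatorname{diag}(g)V^\top$. With $\mu_i=g_iw_i$, there is $\mu_*\ge0$ such that $\rho g_i\le\max(\mu_i,\mu_*)$ for all $i$, and
> $$k=\sum_i\min(1,\mu_i/\mu_*)\qquad\text{if }\mu_*>0.\tag{4}$$

*Proof.* The matrix $W$ maximizes $\langle G,\cdot\rangle$ over an orthogonally invariant set. It therefore attains equality in von Neumann's inequality $\langle G,W\rangle\le\sum_i\sigma_i(G)\sigma_i(W)$. Equality implies simultaneous SVDs (Lewis, 1995).

The vector $w$ then maximizes $\sum g_iw_i$ subject to $0\le w_i\le\rho$ and $\sum w_i\le k\rho$. Let $\lambda\ge0$ be a multiplier of the last constraint, with $\lambda=0$ if $k\ge q$. Complementary slackness gives $w_i=\rho$ when $g_i>\lambda$, and $w_i=0$ when $g_i<\lambda$. It also gives $\sum w_i=k\rho$ when $\lambda>0$.

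Set $\mu_*=\lambda\rho$. The bound on $\rho g_i$ follows. If $\mu_*>0$, then $w_i/\rho=\min(1,\mu_i/\mu_*)$ for every $i$, which proves (4). ∎

### A.2 The Upper Bound

We may assume $A\neq0$ and rescale $B$ so that $\|A\|_H=1$. This does not change $W=W_k^\star$. Write $\tilde X=B^{1/2}XC^{1/2}$ and

$$E=\tilde A-\tilde W=B^{-1/2}GC^{-1/2}.$$

Let $\nu_1,\dots,\nu_{d_{\rm in}}$ be the eigenvalues of $E^\top E$. Pad the $\mu_i$ with zeros to the same length, so that they are the eigenvalues of $G^\top W\succeq0$. Since $\langle E,\tilde W\rangle=\langle G,W\rangle$,

$$\sum_i\nu_i+2\sum_i\mu_i+\|\tilde W\|_F^2=1.\tag{5}$$

By (4) and (5), $\mu_*\le1$. Put $s_*=\log(1/\mu_*)\in[0,\infty]$, and define $\Delta$ by (3).

> **Lemma A.2 (Determinant Bounds).** Let $0<\theta\le\pi/4$, $\arg\zeta\in[\theta,\pi-\theta]$ and $|\zeta|=e^{-s}\le1$. Then
> $$-\frac{rs}2-O\Big(\log\frac2\theta\Big)\le\log|\Delta(\zeta)|\le r(s-s_*)_++O\Big(\log\frac2\theta\Big).$$

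*Proof.* For every $X$, we have $E^\top\tilde X=C^{-1/2}G^\top XC^{1/2}$. So $E^\top E$ is similar to $G^\top A-G^\top W$, and $G^\top W$ is similar to $E^\top\tilde A-E^\top E$. As $\Delta(\zeta)=\det(\zeta I+E^\top E)/\det(\zeta I-G^\top W)$, it follows that

$$
\begin{aligned}
\Delta(\zeta)&=\det\big(I+(\zeta I-G^\top W)^{-1}G^\top A\big),\\
1/\Delta(\zeta)&=\det\big(I-(\zeta I+E^\top E)^{-1}E^\top\tilde A\big).
\end{aligned}
$$

For real $\xi$, we have $|\zeta-\xi|\ge\sin\theta\,\max(|\zeta|,|\xi|)$. By Lemma A.1, the two perturbations of $I$ have spectral norms at most

$$R\max_i\frac{\rho g_i}{|\zeta-\mu_i|}\le\frac{R\,e^{(s-s_*)_+}}{\sin\theta}
\qquad\text{and}\qquad
\max_i\frac{\sqrt{\nu_i}}{|\zeta+\nu_i|}\le\frac{e^{s/2}}{\sin\theta},$$

respectively. Each has rank at most $r$. For any such matrix $X$, $|\det(I+X)|\le(1+\|X\|_2)^r$. ∎

Let $n_\mu(u)$ and $n_\nu(u)$ count the $\mu_i$ and the $\nu_i$ that exceed $u$. Sums over $\xi$ run over both lists. Put $\omega(y)=\min(y,1/y)$, with $\omega(0)=0$.

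> **Lemma A.3 (Counting Zeros and Poles).** For $u=e^{-s}\le1$ and $L=s+2$,
> $$\sum_\xi\omega(\xi/u)=O(L),\tag{6}$$
> $$\max\big(n_\mu(u),n_\nu(u)\big)\le\frac r{4\pi^2}\big(s^2+2(s-s_*)_+^2\big)+O(L\log L).\tag{7}$$

*Proof.* Define

$$K_\theta(y)=\log\frac{|e^{\mathrm i\theta}+y|}{|e^{\mathrm i\theta}-y|}=\operatorname{artanh}\frac{2y\cos\theta}{1+y^2}\ \ge0 .$$

Comparing $\Delta$ at two points reflected across the imaginary axis gives

$$\sum_\xi K_\theta(\xi/u)=\log\frac{|\Delta(ue^{\mathrm i\theta})|}{|\Delta(ue^{\mathrm i(\pi-\theta)})|}\le\frac{rs}2+r(s-s_*)_++O\Big(\log\frac2\theta\Big).\tag{8}$$

Since $K_{\pi/4}\ge\omega/\sqrt2$, this proves (6).

**The difference of the counts.** Let $\phi(y)=\frac12\log\frac{1+e^2y^2}{1+y^2}$. The two lists have equal length, so Lemma A.2 gives

$$\sum_i\phi(\nu_i/u)-\sum_i\phi(\mu_i/u)=\log|\Delta(\mathrm iu/e)|-\log|\Delta(\mathrm iu)|=O(L).$$

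Also $\phi(y)=\mathbf 1_{y>1}+O(\omega(y))$. By (6),

$$n_\nu(u)-n_\mu(u)=O(L).\tag{9}$$

**The sum of the counts.** Let $\Psi(y)=\int_0^yK_\theta(z)\,dz/z$. For $y\le1$, expanding the logarithm gives

$$0\le\Psi(y)=2\sum_{j\text{ odd}}\frac{y^j\cos j\theta}{j^2}\le\frac{\pi^2}4y .$$

The symmetry $K_\theta(1/y)=K_\theta(y)$ yields $\Psi(y)+\Psi(1/y)=2\Psi(1)=\pi(\pi/2-\theta)$. Hence, uniformly in $\theta$,

$$\Psi(y)=\pi(\pi/2-\theta)\mathbf 1_{y>1}+O(\omega(y)).$$

Integrate (8) in the logarithmic scale from $0$ to $s$. The left side becomes $\sum_\xi[\Psi(\xi/u)-\Psi(\xi)]$, and $\sum_\xi\Psi(\xi)=O(1)$ by (5). Using (6), we obtain

$$\pi\Big(\frac\pi2-\theta\Big)\big(n_\mu(u)+n_\nu(u)\big)\le\frac r4\big(s^2+2(s-s_*)_+^2\big)+O\Big(L\log\frac2\theta\Big).$$

Take $\theta=1/L$ and combine this with (9). ∎

*Proof of the upper bound in Theorem 3.3.* Take $u=e^{-s}=\varepsilon^2/\log^2(1/\varepsilon)$ and $L=s+2$. Define $Z$ by $\tilde Z=\tilde A-[E]_{n_\nu(u)}$. Then $\operatorname{rank}Z\le r+n_\nu(u)$. By (6), for small $\varepsilon$,

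$$\|W-Z\|_H^2=\sum_{\nu_i\le u}\nu_i=O(uL)\le\varepsilon^2 .$$

It remains to relate $s_*$ to $k$. Suppose $s_*<s$, so that $\mu_*>0$, and put $L_*=s_*+2$. Applying (4), (6) and (7) at the scale $\mu_*$ gives

$$k\le n_\mu(\mu_*)+\sum_i\omega(\mu_i/\mu_*)\le\frac{r s_*^2}{4\pi^2}+O(L_*\log L_*).$$

Thus $2\pi\sqrt{k/r}\le s_*+O(\log L)$, and so

$$(s-s_*)_+\le\big(s-2\pi\sqrt{k/r}\big)_++O(\log L).$$

This inequality is trivial when $s_*\ge s$. Substitute it into (7) and use $s=2\log\frac1\varepsilon+O(\log L)$. The result is

$$n_\nu(u)\le m_0+2(\sqrt{m_0}-\sqrt k)_+^2+O(L\log L).\qquad∎$$

### A.3 The Lower Bound

Take distinct positive $\mu_0,\dots,\mu_n$ and distinct positive $\nu_0,\dots,\nu_n$. Define $\Delta$ by (3), and define the nonzero residues $a_i,b_j$ by

$$\Delta(\zeta)=1+\sum_i\frac{a_i}{\zeta-\mu_i},\qquad\frac1{\Delta(\zeta)}=1-\sum_j\frac{b_j}{\zeta+\nu_j}.$$

> **Lemma A.4 (Realization).** Let $g_0,\dots,g_n>0$, $G=\operatorname{diag}(g_i)$ and $W=\operatorname{diag}(\mu_i/g_i)$. There are $B,C\succ0$ and a rank-one $A$ with $B(A-W)C=G$ and
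> $$\|A\|_2=\sum_i\frac{|a_i|}{g_i},\qquad\|A\|_H=\sum_j\frac{|b_j|}{\sqrt{\nu_j}}.$$
> The singular values of $B^{1/2}(A-W)C^{1/2}$ are the $\sqrt{\nu_j}$.

*Proof.* The Cauchy matrix $\Gamma_{ij}=1/(\mu_i+\nu_j)$ is invertible. Since $\Delta$ vanishes at each $-\nu_j$ and $1/\Delta$ at each $\mu_i$, we have $\Gamma^\top a=\mathbf 1=\Gamma b$. Put

$$x_i=\sqrt{|a_i|g_i},\qquad y_j=\sqrt{|b_j|}\,\nu_j^{-1/4},\qquad N=\operatorname{diag}(x)\,\Gamma\operatorname{diag}(y),\qquad Q=\operatorname{diag}(\nu).$$

Then $\operatorname{diag}(\mu)N+NQ=xy^\top$. Also $N^{-1}x=(b_j/y_j)_j$ and $N^{-\top}y=(a_i/x_i)_i$. Define

$$A=G^{-1}xy^\top N^{-1},\qquad J=Q^{-1/2}N^{-1}G,\qquad B=J^\top J,\qquad C=NN^\top .$$

We get $A-W=G^{-1}NQN^{-1}$. Hence $B(A-W)C=G$ and $J(A-W)N=Q^{1/2}$. For every $X$, the matrices $JXN$ and $B^{1/2}XC^{1/2}$ have the same singular values.

The matrix $A$ is the outer product of $(x_i/g_i)_i$ and $(a_i/x_i)_i$. Both vectors have squared norm $\sum|a_i|/g_i$. Likewise, $JAN$ is the outer product of $(b_j/(y_j\sqrt{\nu_j}))_j$ and $y$. Both have squared norm $\sum|b_j|/\sqrt{\nu_j}$. ∎

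**Choice of nodes.** Let $h=\lfloor k/r\rfloor$ and $s_0=2\pi\sqrt h$, both infinite for Muon. On $[0,\infty)$, put

$$F(s)=\frac{s^2+2(s-s_0)_+^2}{4\pi^2},\qquad S=F^{-1}.$$

The function $S$ is increasing and concave, with $S(h)=s_0$ and $2\pi\sqrt{y/3}\le S(y)\le2\pi\sqrt y$. In particular, $S(y+1)-S(y)\le2\pi$.

Given $n\ge1$ and $\Lambda\ge2$, set $\mu_0=\Lambda$ and $\nu_0=1$. For $1\le i\le n$, set

$$\nu_i=e^{-S(i)},\qquad
\mu_i=\begin{cases}e^{-S(i-1/4)},&i\le h,\\ e^{-S(i+1/4)},&i>h.\end{cases}$$

The nodes with $i\ge1$ are less than $1/2$, and their sum is $O(1)$.

> **Lemma A.5 (Residues).** For these nodes, $a_0=\Lambda+O(1)$, and
> $$|a_j|=O\Big(\frac{\max(\mu_j,e^{-s_0})}{\Lambda}\Big)\quad(j\ge1),\qquad|b_j|=O(\Lambda\sqrt{\nu_j})\quad(j\ge0).$$

*Proof.* All products below run over $1\le i\le n$. For $j=0$,

$$a_0=(\Lambda+1)\prod_i\frac{\Lambda+\nu_i}{\Lambda-\mu_i}=\Lambda+O(1),\qquad
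|b_0|=(\Lambda+1)\prod_i\frac{1+\mu_i}{1-\nu_i}=O(\Lambda).$$

For $j\ge1$, we need two estimates.

**The ratio of the two families.** Let $\xi=e^{-s}$ with $0\le s\le S(n+1)$. The function $\psi(y)=\log(\xi+e^{-S(y)})$ is convex. It changes by $O(1)$ on unit intervals and equals $-\min(s,S(y))+O(1)$.

For $\delta=\pm1/4$, convexity places $(\psi(i+\delta)-\psi(i))/\delta$ between $\psi(i)-\psi(i-1)$ and $\psi(i+1)-\psi(i)$. Put $h'=\min(h,n)$. Telescoping separately over $i\le h'$ and $i>h'$ gives

$$
\begin{aligned}
\log\prod_i\frac{\xi+\mu_i}{\xi+\nu_i}
&=-\tfrac14\big(\psi(h')-\psi(0)\big)+\tfrac14\big(\psi(n)-\psi(h')\big)+O(1)\\
&=\frac s4-\frac{(s-s_0)_+}2+O(1).
\end{aligned}\tag{10}
$$

**Separation within one family.** Let $\xi_i=e^{-S(y_i)}$ be either family, and write $\xi_j=e^{-s}$. Consecutive $y_i$ differ by at least $1$. The positive function $y\mapsto\log\coth(|S(y)-s|/2)$ increases up to $y_j$ and decreases afterwards. Its sum over the $y_i$ with $i\neq j$ is therefore at most its integral. Substituting $z=S(y)$,

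$$
\begin{aligned}
\log\prod_{i\ne j}\frac{\xi_j+\xi_i}{|\xi_j-\xi_i|}
&\le\int_0^\infty\log\coth\frac{|z-s|}2\,F'(z)\,dz\\
&\le\frac{\pi^2}2F'(s)+O(1)=\frac s4+\frac{(s-s_0)_+}2+O(1).
\end{aligned}\tag{11}
$$

Here we used $F'(z)\le F'(s)+|z-s|$ and $\int_{\mathbb R}\log\coth(|z|/2)\,dz=\pi^2/2$.

**Combining the estimates.** The residues are

$$
\begin{aligned}
|a_j|&=\frac{\mu_j+1}{\Lambda-\mu_j}\cdot2\mu_j\prod_i\frac{\mu_j+\nu_i}{\mu_j+\mu_i}\prod_{i\ne j}\frac{\mu_j+\mu_i}{|\mu_j-\mu_i|},\\
|b_j|&=\frac{\nu_j+\Lambda}{1-\nu_j}\cdot2\nu_j\prod_i\frac{\nu_j+\mu_i}{\nu_j+\nu_i}\prod_{i\ne j}\frac{\nu_j+\nu_i}{|\nu_j-\nu_i|}.
\end{aligned}
$$

Apply (10) and (11). With $e^{-s}=\mu_j$, the first line is $O(\mu_je^{(s-s_0)_+}/\Lambda)$. With $e^{-s}=\nu_j$, the second is $O(\Lambda\nu_je^{s/2})$. These are the claimed bounds. ∎

*Proof of the lower bound in Theorem 3.3.* Put $q=r(n+1)$ and $h'=\min(h,n)$. Choose $\mu_*\ge\nu_{h'}\ge e^{-s_0}$ with

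$$r\sum_{i=0}^n\min(1,\mu_i/\mu_*)=\min(k,q).$$

Such a value exists by continuity. The left side is at least $r(h'+1)\ge\min(k,q)$ at $\mu_*=\nu_{h'}$, and it tends to zero as $\mu_*\to\infty$.

Apply Lemma A.4 with $g_i=\max(\mu_i,\mu_*)/\rho$, so that $w_i=\rho\min(1,\mu_i/\mu_*)$. Replace each of $A,B,C,G,W$ by the direct sum of $r$ copies. Then $\operatorname{rank}A=r$ and $W\in\mathcal W_k$.

**The matrix $W$ is the limit.** Write $G=\lambda I+G'$ with $\lambda=\mu_*/\rho$. The matrix $G'\succeq0$ is diagonal and supported where $w_i=\rho$. For every $X\in\mathcal W_k$,

$$\langle G,X\rangle\le\lambda\|X\|_*+\|X\|_2\operatorname{tr}G'\le\lambda\rho\min(k,q)+\rho\operatorname{tr}G'=\langle G,W\rangle .$$

Hence $W=W_k^\star$.

**The target is admissible.** Since $\mu_*\ge e^{-s_0}$, Lemmas A.4 and A.5 give

$$\|A\|_2\le w_0+O(\rho n/\Lambda),\qquad\|A\|_H=O(\Lambda n).$$

Take $\Lambda=cn$, with $c$ sufficiently large in terms of $r$ and $R$. Then $\|A\|_2\le R\rho$ and $\|A\|_H=O(n^2)$. If $k<r$, then $w_0\le k\rho/r\le(1-1/r)\rho$, so we also get $\|A\|_2<\rho$.

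**The limit is hard to compress.** If $\operatorname{rank}Z<rn$, then $\tilde A-\tilde Z$ has rank less than $q$. It therefore has a unit kernel vector $v$, and

$$\|W-Z\|_H\ge\|(\tilde W-\tilde A)v\|\ge\sqrt{\nu_n}.$$

Let $\ell=2\log(1/\varepsilon)$ and $n=\lfloor F(\ell-10\log\ell)\rfloor$. Then $\sqrt{\nu_n}\ge\varepsilon\ell^5$, while $\|A\|_H=O(\ell^4)$. For small $\varepsilon$, it follows that

$$m_k(\varepsilon)\ge rn=rF(\ell)-O(\ell\log\ell).$$

Finally, $s_0\le2\pi\sqrt{k/r}$ gives $rF(\ell)\ge m_0+2(\sqrt{m_0}-\sqrt k)_+^2$. ∎

For Muon, this construction gives $W=\rho I$. For $k\le r$, every $w_i$ is less than $\rho$, so $w$ is proportional to $\mu$. The stable rank of $W$ is then $r(1+O(\Lambda^{-2}))$, as stated in Section 3.4.

### A.4 The Examples

*Proof of Proposition 5.1.* Use the layer of Appendix A.3 with $r=k+1$, $R=2$ and any $n$. It has $\|A\|_2<\rho$, $W\succ0$, $\operatorname{tr}W=k\rho$ and $G=\lambda I$.

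Choose $\eta>0$ smaller than every singular value of $W$ and of $WC^{1/2}$. For a large scalar $c$, append one coordinate:

$$A'=A\oplus(\eta+\lambda/c),\quad B'=B\oplus c,\quad C'=C\oplus1,\quad W'=W\oplus\eta,\quad\rho'=\rho+\eta/k .$$

The matrix $W'$ is feasible for the radius $\rho'$, with $\operatorname{tr}W'=k\rho'$ and $B'(A'-W')C'=\lambda I$. So it is NuMuon's limit. For large $c$ we have $\|A'\|_2<\rho'$, so Muon's limit is $A'$, of rank $k+2$.

The last coordinate carries the strictly smallest singular value of both $W'$ and $W'C'^{1/2}$. Either truncation to a rank below the dimension therefore has a zero last diagonal entry. Its loss is at least $\frac c2(\eta+\lambda/c)^2$. As $c\to\infty$ with everything else fixed,

$$f(0)=\tfrac c2(\eta+\lambda/c)^2+O(1),\qquad f(W')=O(1).$$

All three claims follow for large $c$. ∎

*Proof of Proposition 5.2.* Take $d>m+r$ and $W=(k\rho/d)I_d$. Let $A=\rho\Pi$, where $\Pi$ is an orthogonal projector of rank $r$. Put $\eta=k/r$, $X_1=A-W$ and $X_2=\eta A-W$. Then $\operatorname{tr}X_1>0$, while $X_2\neq0$ is traceless.

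Every matrix has a unique decomposition $X=xX_1+yX_2+X'$, with $X'$ traceless and orthogonal to $X_2$. For $c\ge1$, define

$$\|X\|_H^2=x^2+y^2+c\|X'\|_F^2 .$$

We have $\langle-\nabla f(W),X\rangle=x=\operatorname{tr}X/\operatorname{tr}X_1$. The matrix $W$ maximizes this over $\mathcal W_k$, so $W=W_k^\star$ for every $c$.

Let $c\to\infty$. The best rank-$m$ approximants of $W$ have error at most $\|W\|_H$, which does not depend on $c$. They therefore stay bounded, and their cluster points lie in $\operatorname{span}\{A,W\}$ and have rank at most $m$. Since $d-r>m$, each cluster point is a multiple of $A$.

In the coordinates $(x,y)$, we have $A=(1,-1)/(1-\eta)$ and $W=A-(1,0)$. Thus $\|A\|_H=\sqrt2/(1-\eta)$, and $W$ is at distance $1/\sqrt2$ from the line spanned by $A$. Hence

$$\liminf_{c\to\infty}\frac{e_m(W)}{\|A\|_H}\ge\frac{1-\eta}2 ,$$

and any sufficiently large $c$ proves the claim. ∎
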